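# Nearly optimal block-decomposition methods for monotone N-player Nash equilibrium problems via feedback arc sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies monotone composite Nash equilibrium (CNE) problems with $N$ players and bounded strategy sets. The influence of player $j$ on the gradient of player $i$ is bounded by a constant $L_{ij}\in[0,\infty]$, and the influences on a player combine in the root-sum-of-squares sense. The matrix $(L_{ij})$ need not be symmetric, and the curvature of a player's cost in its own strategy is unrestricted. For every such matrix, we determine up to logarithmic factors how many subproblems each player must solve, in the worst case over all dimensions, to reduce the variational-inequality gap to $\varepsilon$. The condition is that every set $T$ of players contain one that solves about $\varphi(T)/\varepsilon$ subproblems, where $\varphi(T)$ is the least cost of a set of arcs meeting all directed cycles of influence through $T$. Sufficiency is proved with a new nested block-decomposition method. Necessity holds for all randomized adaptive methods, even if one call reveals the whole cost function of a player against given opponents. The total number of subproblems is determined to the same precision.

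**Keywords:** Nash equilibrium, monotone variational inequality, block decomposition, oracle complexity, lower bounds, feedback arc set.

**AMS subject classifications:** 90C60, 90C33, 47H05, 65K15, 05C20.

## 1 Introduction

Block-decomposition (BD) methods solve an equilibrium problem through a sequence of subproblems, each involving a single player. Their complexity for two players was analyzed by Monteiro and Svaiter [15]. He and Monteiro [5] then solved the subproblems with an accelerated gradient method and counted the work of the two players separately, which matters when one player is much more expensive than the other.

The analysis in [5] has an unusual feature. It needs a Lipschitz constant $L_{xy}$ for the dependence of the first player's gradient on the second player, but none in the opposite direction. The two players form a cycle, and the method pays for only one of its arcs. The purpose of this paper is to find the general law behind this fact and to show that it cannot be substantially improved.

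The $N$-player CNE problem asks for $z=(z_1,\dots,z_N)$ such that
$$z_i\in\operatorname{Argmin}_x\{\Psi_i(x,z_{-i})+g_i(x)\},\qquad i=1,\dots,N. \tag{1}$$
Let $D_i$ bound the diameter of $\operatorname{dom}g_i$, and let $L_{ij}$ bound the influence of $z_j$ on $\nabla_i\Psi_i$ in the sense of condition A.3 below. Give the arc $j\to i$ the weight $w_{ij}:=D_iL_{ij}D_j$. For a set of arcs $B$ and a set of players $T$, define
$$c(B):=\sum_{i=1}^N\Big(\sum_{j:\,(j\to i)\in B}w_{ij}^2\Big)^{1/2},\qquad \varphi(T):=\min\{c(B): B\text{ meets every directed cycle that visits }T\}. \tag{2}$$

Our main result is that, for monotone problems and up to logarithmic factors, budgets of $n_1,\dots,n_N$ subproblems can guarantee a variational-inequality gap of $\varepsilon$ if and only if
$$\max_{i\in T}n_i\ \ge\ \varphi(T)/\varepsilon\qquad\text{for every nonempty set }T\text{ of players}. \tag{3}$$
Thus the work required of a player is governed by the cheapest way to break the cycles through that player. The arcs that do so can be far away from it.

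The paper is organized as follows. Section 2 gives the model and the main theorems. Section 3 presents the nested BD method and proves the upper bounds. Section 4 proves the lower bounds. Two combinatorial lemmas are proved in the appendices.

### 1.1 Most closely related earlier work

Luo, Rodomanov and Stich [13] study distributed saddle-point problems. They prove a communication lower bound for two agents and gradient-span methods, and extend their algorithm to many players. Oracle complexities for saddle-point problems with nonlinear coupling are studied in [17, 21]. The coupling constants of a saddle-point problem are symmetric, so directed cycles play no role there.

For variational inequalities with many blocks, the cyclic method of Song and Diakonikolas [18] depends on a triangular part of the Lipschitz data, including the diagonal. It calls all blocks equally often. The randomized methods of [2, 10] depend on the full Lipschitz constant of each block of the operator. Cutting cycles in order to sequence a system of equations is an old heuristic [19], and feedback sets for a subset of vertices are studied in [3]. We know of no earlier matching upper and lower bounds for a general directed coupling matrix.

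Several of our tools are borrowed. The delayed correction in Section 3 is of the type used in [14, 18]. Prox centers on several dyadic time scales appear in [7], and a randomly chosen inner iterate serves as a snapshot in [6]. Section 4 uses recursive sparsest cuts [1, 11], the cut-matching game [9, 12] with the entropy potential of [8], and hidden directions protected by a dead zone as in [20].

### 1.2 Notation and basic definitions

All spaces are finite-dimensional and Euclidean. We assume $N\ge2$ and write $[N]:=\{1,\dots,N\}$. Arcs and cycles refer to the complete loopless digraph on $[N]$. The set of arcs with tail in $S$ and head in $S'$ is denoted by $S\to S'$. We use the convention $\infty\cdot0=0$. The letter $C$ and the symbol $\mathcal O$ refer to absolute constants.

## 2 The complexity of the N-player CNE problem

This section has two subsections. The first specifies the problem class and the methods allowed. The second states the main results.

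### 2.1 Problem class and oracle

Let $Z_i:=\operatorname{dom}g_i$, $Z:=\prod_iZ_i$, $g(z):=\sum_ig_i(z_i)$ and $F_i:=\nabla_i\Psi_i$. Given $D_i>0$ and $L_{ij}\in[0,\infty]$ for $i\ne j$, we consider all instances of (1), in all dimensions, such that:

**A.1** each $g_i$ is proper, closed and convex, and $Z_i$ is compact with diameter at most $D_i$;

**A.2** each $\Psi_i$ is differentiable in $z_i$, and $F=(F_1,\dots,F_N)$ is continuous and monotone on $Z$;

**A.3** whenever $z,z'\in Z$ and $z_i=z_i'$,
$$\|F_i(z)-F_i(z')\|^2\le\sum_{j\ne i}L_{ij}^2\|z_j-z_j'\|^2 .$$

For $N=2$ and $L_{21}=\infty$, A.3 is the coupling condition of [5]. For $L_{ij}=L_i$, it says that $F_i$ is $L_i$-Lipschitz in the joint strategy of the opponents.

A *call to player $i$* submits a feasible $z_{-i}$ and receives the entire function $\Psi_i(\cdot,z_{-i})$. One call therefore suffices to evaluate $F_i$ or to solve a prox subproblem of player $i$. A *method* knows $L$, $D$ and $g$. It chooses its calls adaptively, possibly at random, and outputs a point of $Z$. Only calls are counted.

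Accuracy is measured by the strong and weak gaps
$$\operatorname{gap}(z):=\sup_{y\in Z}\{\langle F(z),z-y\rangle+g(z)-g(y)\},\qquad \operatorname{gap}_w(z):=\sup_{y\in Z}\{\langle F(y),z-y\rangle+g(z)-g(y)\}.$$
For every $v\in F(z)+\partial g(z)$,
$$0\le\operatorname{gap}_w(z)\le\operatorname{gap}(z)\le\sum_iD_i\|v_i\|. \tag{4}$$
Our upper bounds concern the largest quantity in (4), and our lower bounds concern $\operatorname{gap}_w$. Each $\Psi_i$ is convex in $z_i$ by A.2. Hence $\operatorname{gap}(z)\le\varepsilon$ also implies that $z$ is an $\varepsilon$-Nash equilibrium.

### 2.2 Main results

For a vector $n$ of positive integers, let $\bar n:=\max_in_i$ and
$$\Gamma(n):=\max_{\emptyset\ne T\subseteq[N]}\ \frac{\varphi(T)}{\max_{i\in T}n_i}.$$

**Theorem 2.1.** *For the class of instances satisfying A.1–A.3, the following statements hold:*

*(a) if $\Gamma(n)<\infty$, there is a randomized method that makes at most $30\,n_i\log_2(2\bar n)$ calls to each player $i$ and returns $z\in Z$ and $v\in F(z)+\partial g(z)$ with*
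$$\mathbb E\sum_iD_i\|v_i\|\le32\,\Gamma(n)\log_2(2\bar n);$$

*(b) for every method that makes at most $n_i$ calls to each player $i$, the supremum of $\mathbb E\operatorname{gap}_w(z)$ over the class is at least $\Gamma(n)/(C\log^6N)$.*

The next result allows a method to distribute its calls adaptively. Define
$$\varphi_k:=\min\{\varphi(T):|T|=N-k+1\},\qquad \Gamma_*:=\max_{1\le k\le N}k\,\varphi_k .$$

**Theorem 2.2.** *For the same class and every integer $J\ge N$, the following statements hold:*

*(a) if $\Gamma_*<\infty$, there is a randomized method that makes $\mathcal O(J\log^2J)$ calls in total and achieves $\mathbb E\sum_iD_i\|v_i\|=\mathcal O(\Gamma_*\log J/J)$;*

*(b) for every method that makes at most $J$ calls in total, the supremum of $\mathbb E\operatorname{gap}_w(z)$ over the class is at least $\Gamma_*/(CJ\log^5N)$.*

We list some consequences, ignoring logarithms.

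First, a finite worst-case guarantee exists exactly when the arcs with $L_{ij}=\infty$ contain no cycle.

Second, for $N=2$, each player needs $D_1D_2\min\{L_{12},L_{21}\}/\varepsilon$ calls, however large the budget of the other is. So the dependence on one coupling constant in [5, 15] is the right one.

Third, take five players with $D_i=1$. Put the weight $\Lambda$ on the arcs $1\leftrightarrow2$, $2\to3$, $3\to4$ and $4\leftrightarrow5$, the weight $\delta\ll\Lambda$ on $5\to1$, and zero elsewhere. Then $1+\delta/\varepsilon$ calls to player 3 suffice, although both of its nonzero constants equal $\Lambda$. Each of the other players needs $\Lambda/\varepsilon$ calls.

Fourth, if $L_{ij}=L$ and $D_i=D/\sqrt N$, then $\Gamma_*$ has order $N^{3/2}LD^2$. Indeed, making the digraph on $m$ of the players acyclic costs $(LD^2/N)\sum_{k<m}\sqrt k$. No random or greedy selection of players avoids the factor $N^{3/2}$ on this class.

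We also record the limits of the theorems.

* The lower bounds use high-dimensional instances and concern the quantities in (4). We do not claim them for the sum of the players' best-response gains, which can be smaller.
* The cost of finding minimizers in (2) is not counted. Approximate minimizers can be used, with a proportional loss in accuracy.
* Suppose A.3 is replaced by $\|F_i(z)-F_i(z')\|\le\sum_{j\neq i}L_{ij}\|z_j-z_j'\|$ and each row of $L$ has at most $s$ nonzero entries. The resulting class lies between those of $L$ and $\sqrt s\,L$, so the theorems determine its complexity up to a further factor $\sqrt s$.

Replacing $z_i$ by $z_i/D_i$ preserves the quantities in (4) and turns $L_{ij}$ into $w_{ij}$. All proofs therefore assume $D_i=1$ and $L_{ij}=w_{ij}$.

## 3 A nested BD method

This section has three subsections. They describe the method, establish its complexity, and treat the inexact solution of its subproblems.

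### 3.1 Statement of the method

Assume $\Gamma(n)<\infty$. Let $k_i:=\lfloor\log_2n_i\rfloor$ and $h:=1+\max_ik_i\le\log_2(2\bar n)$. For $0\le k<h$, let $B_k$ attain the minimum in (2) for $T=\{i:k_i\le k\}$. Then
$$c(B_k)\le2^{k+1}\Gamma(n). \tag{5}$$

We build an ordered tree whose nodes are labeled by sets of players. The root is $[N]$ and has depth $0$. Singletons are leaves. The children of any other node $A$, of depth $k=k(A)$, are the strong components of the complete digraph on $A$ with $B_k$ removed, in topological order. A node may have a single child with the same label, and the two are then regarded as different nodes.

Every arc from a later child of $A$ to an earlier one lies in $B_{k(A)}$. We call these the *backward arcs* of $A$. The leaf $\{i\}$ has depth at most $k_i+1$.

For an internal node $A$ and $i,j\in A$, define
$$a_i:=\Big(\sum_{j:\ j\to i\text{ backward}}w_{ij}^2\Big)^{1/2},\qquad b_j:=\sum_{i:\ j\to i\text{ backward}}\frac{w_{ij}^2}{a_i},\qquad \lambda_i^A:=4(a_i+b_i),$$
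where $0/0=0$. For a leaf $A=\{i\}$, let $\lambda_i^A:=2^{k(A)}\varepsilon_i$, where $\varepsilon_i\ge0$ is a tolerance. Finally, set
$$\mu_i:=\sum_{A\ni i}2^{-k(A)}\lambda_i^A,\qquad M:=\sum_i\mu_i .$$
We have $\sum_jb_j=\sum_ia_i$, and nodes of equal depth are disjoint. Hence (5) gives
$$M\le16h\,\Gamma(n)+\sum_i\varepsilon_i. \tag{6}$$

Fix $z^0\in Z$ and let $\tilde g_i:=g_i+\frac{\mu_i}2\|\cdot-z_i^0\|^2$. Each node $A$ stores vectors $\hat z^A$ and $\hat e^A$, with one block for each $i\in A$. In the following procedure, $y$ holds the strategies of the players outside $A$.

---

**Procedure Run$(A,y)$:**

1) if $A=\{i\}$ is a leaf, find $z_i\in Z_i$ and $s_i\in\partial\tilde g_i(z_i)$ such that
$$e_i:=F_i(z_i,y)+s_i+\sum_{A'\ni i}\big[\hat e_i^{A'}+\lambda_i^{A'}(z_i-\hat z_i^{A'})\big]\quad\text{satisfies}\quad\|e_i\|\le\frac{\lambda_i^A}4\|z_i-\hat z_i^A\|, \tag{7}$$
and go to step 3;

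2) otherwise, set $z_A=\hat z^A$ and, for each child $A'$ in order:
   * execute Run$(A',(z_{A\setminus A'},y))$ twice in succession;
   * let $(z_{A'},s_{A'})$ be one of the two outputs, chosen by a fair coin;
   * record $p_i=F_i(z_A,y)$ for $i\in A'$;

   after the last child, set $e_i=F_i(z_A,y)-p_i$ for all $i\in A$;

3) set $(\hat z^A,\hat e^A)=(z_A,e_A)$ and output $(z_A,s_A)$.

**end**

**[Nested-BD] Nested BD method for (1):**

0) set $t=1$;

1) set $(\hat z^A,\hat e^A)=(z_A^{t-1},0)$ at every node, and let $(z^t,s^t)$ be the output of Run at the root;

2) if $t=2h+3$, output $z^t$ and $v_i=F_i(z^t)+s_i^t-\mu_i(z_i^t-z_i^0)$ for $i\in[N]$; otherwise set $t\leftarrow t+1$ and go to step 1.

**end**

---

Two remarks are in order. First, (7) is a relative error criterion for a convex subproblem of player $i$. Its exact solution gives $e_i=0$ and costs one call. Second, the two outputs of a child are not averaged, since later players may depend on them in a non-Lipschitz way. Nor is the child's subgame solved accurately, since the overhead would multiply from level to level. The coin makes the errors of the levels add up instead.

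### 3.2 Complexity analysis

For nonnegative weights $\lambda$, write $\|x\|_\lambda^2:=\sum_i\lambda_i\|x_i\|^2$ and $\|x\|_{1/\lambda}^2:=\sum_i\|x_i\|^2/\lambda_i$. If $\lambda_i^A=0$, the block $e_i$ computed at $A$ always vanishes, and we omit it from these sums.

By Brouwer's theorem, there is $z^*\in Z$ with $0\in F(z^*)+\partial\tilde g(z^*)$. We call one execution of step 1 of Nested-BD a *pass*. With each run of a node $A$ we associate the vector
$$u:=e_A-\hat e^A-\lambda^A(z_A-\hat z^A),$$
where the stored vectors are taken before step 3 and the product is blockwise.

**Lemma 3.1.** *In pass $t$, every node $A$ satisfies*
$$\sum_{\text{runs of }A}\Big[\langle u,z_A-z_A^*\rangle+\tfrac15\|u\|^2_{1/\lambda^A}\Big]\le\tfrac12\|z_A^{t-1}-z_A^*\|^2_{\lambda^A}.$$

*Proof.* Drop the index $A$ and let $\Delta:=z-\hat z$. We first claim that
$$\|e\|^2_{1/\lambda}\le\|\Delta\|_\lambda^2/16. \tag{8}$$
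For a leaf, this is (7). For an internal node, the two profiles that define $e_i$ differ only in the children after the one containing $i$. So A.3 gives
$$\|e\|_{1/\lambda}^2\le\sum_i\frac1{4a_i}\sum_{j:\ j\to i\text{ backward}}w_{ij}^2\|\Delta_j\|^2=\frac14\sum_jb_j\|\Delta_j\|^2\le\frac{\|\Delta\|^2_\lambda}{16}.$$

Define $P(z,e):=\frac12\|z-z^*\|_\lambda^2-\langle e,z-z^*\rangle+\|e\|^2_{1/\lambda}$, which is nonnegative. Expanding the squares gives
$$\langle u,z-z^*\rangle=P(\hat z,\hat e)-P(z,e)-\Big[\|\hat e\|^2_{1/\lambda}+\langle\hat e,\Delta\rangle+\tfrac12\|\Delta\|_\lambda^2-\|e\|^2_{1/\lambda}\Big].$$
For all $x,y$ we have $\|x\|^2+\langle x,y\rangle+\frac12\|y\|^2\ge\frac14\|x+y\|^2+\frac18\|y\|^2$. Together with (8), this shows that the bracket is at least
$$\tfrac14\|\hat e+\lambda\Delta\|_{1/\lambda}^2+\|e\|^2_{1/\lambda}\ge\tfrac15\|u\|^2_{1/\lambda}.$$
The lemma follows by summing over the runs, since $P$ telescopes. □

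**Proposition 3.2.** *The output of Nested-BD satisfies $v\in F(z)+\partial g(z)$ and $\mathbb E\sum_i\|v_i\|\le2M$.*

*Proof.* The inclusion follows from the definition of $\tilde g$. Fix a pass $t$ and condition on $z^{t-1}$. For a run of $A$ with output $(z_A,s_A)$, define its residual by
$$q_i:=F_i(z_A,y)+s_i+\sum_{A'\text{ proper ancestor of }A}\big[\hat e_i^{A'}+\lambda_i^{A'}(z_i-\hat z_i^{A'})\big],\qquad i\in A.$$
The vectors stored at the proper ancestors do not change during the run.

At a leaf, (7) gives $q=u$. At an internal node, let $q'$ be the residual of the selected run of the child containing $i$. The gradient appearing in $q_i'$ is $p_i$, and therefore
$$q_i=q_i'+u_i. \tag{9}$$

Each coin is independent of the two runs between which it chooses. So the expectation of $\langle q',z_{A'}-z^*_{A'}\rangle$ for the selected run of a child $A'$ equals the expectation of its average over the two runs. At the root, $q=q^t:=F(z^t)+s^t$. Applying (9) down the tree yields
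$$\mathbb E\langle q^t,z^t-z^*\rangle=\mathbb E\sum_A2^{-k(A)}\sum_{\text{runs of }A}\langle u,z_A-z_A^*\rangle .$$

Monotonicity gives $\langle q^t,z^t-z^*\rangle\ge\|z^t-z^*\|_\mu^2$. Let $S_t:=\sum_A2^{-k(A)}\sum_{\text{runs of }A}\|u\|^2_{1/\lambda^A}$. Lemma 3.1 now implies
$$\mathbb E\|z^t-z^*\|_\mu^2+\tfrac15\mathbb ES_t\le\tfrac12\|z^{t-1}-z^*\|_\mu^2 .$$
Since $\|z^0-z^*\|_\mu^2\le M$, taking total expectations gives $\mathbb ES_t\le5\cdot2^{-t}M$.

By (9), $q^t$ is a sum of vectors $u$, one from each node. The Cauchy–Schwarz inequality therefore gives
$$\sum_i\|q_i^t\|\le\Big(\sum_A\sum_{i\in A}2^{k(A)}\lambda_i^A\Big)^{1/2}S_t^{1/2}\le2^h\sqrt{MS_t}.$$
For $t=2h+3$, the expectation of the right side is at most $M$. It remains to add $\sum_i\mu_i\|z_i^t-z_i^0\|\le M$. □

*Proof of Theorem 2.1(a).* Take $\varepsilon_i=0$. The accuracy follows from (6) and Proposition 3.2. In one pass, a node of depth $k$ is run $2^k$ times. Player $i$ therefore solves at most $2n_i$ subproblems and makes at most $2\sum_{k\le k_i}2^k\le4n_i$ further evaluations of $F_i$. There are $2h+3\le5h$ passes. □

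*Proof of Theorem 2.2(a).* For each power of two $k\le N$, let $T^k$ attain $\varphi_k$. Let $m_i$ be the least such $k$ with $i\notin T^k$, or $m_i=N$ if there is none. Since $T^1=[N]$, we have $m_i\ge2$. Set $n_i=\lceil J/m_i\rceil$. Each $T^k$ omits fewer than $k$ players, so $\sum_in_i=\mathcal O(J\log N)$.

Given a nonempty $T$, let $m:=\min_{i\in T}m_i$, and let $k$ be the largest power of two less than $m$. Then $T\subseteq T^k$ and $m\le2k$. Hence
$$\frac{\varphi(T)}{\max_{i\in T}n_i}\le\frac{m\varphi_k}J\le\frac{2\Gamma_*}J .$$
Now apply Theorem 2.1(a). □

### 3.3 Solving the subproblems by an accelerated method

As in [5], the subproblems can be solved with gradient and resolvent evaluations alone.

**Corollary 3.3.** *Assume A.1–A.3 and $\Gamma(n)<\infty$. Suppose also that $F_i$ is $L_{ii}$-Lipschitz in $z_i$. Let $\varepsilon_i>0$ and $\xi_i:=L_{ii}D_i^2/\varepsilon_i$. Then Nested-BD achieves*
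$$\mathbb E\sum_iD_i\|v_i\|\le32\,\Gamma(n)\log_2(2\bar n)+2\sum_i\varepsilon_i$$
*with $\mathcal O\big((n_i+\sqrt{n_i\xi_i})\log(2+\xi_i)\log(2\bar n)\big)$ evaluations of $F_i$ and of the resolvent of $\partial g_i$.*

*Proof.* Suppose the leaf $\{i\}$ has depth $k$. Let $\lambda=2^k\varepsilon_i$ and $\kappa=1+2^{-k}\xi_i$. The subproblem in (7) minimizes the sum of a $\lambda\kappa$-smooth convex function and a $\lambda$-strongly convex one. Let $\bar x$ be its solution and $d:=\|\hat z_i-\bar x\|$.

Started from $\hat z_i$, the accelerated composite gradient method of [16] finds a feasible $x$ with $\|x-\bar x\|\le d/(30\kappa)$ in $\mathcal O(\sqrt\kappa\log(2\kappa))$ iterations. One composite gradient step from $x$, with stepsize $1/(\lambda\kappa)$, gives $(z_i,s_i)$ such that
$$\|z_i-\bar x\|\le2\|x-\bar x\|,\qquad\|e_i\|\le2\lambda\kappa\|z_i-x\|\le\lambda d/5 .$$
Since $\|z_i-\hat z_i\|\ge14d/15$, condition (7) holds. The leaf is run $2^k\le2n_i$ times in each pass, which gives the count. The accuracy follows from (6) and Proposition 3.2. □

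For $N=2$, this recovers the $\sqrt{L_{xx}L_{xy}}/\varepsilon$ dependence of [5], up to logarithms. We do not claim that the gradient count is optimal.

## 4 Lower bounds

This section has four subsections. The first extracts well-connected groups of players. The second builds a circulation in each group. The third turns the circulations into a hard game, and the fourth completes the proofs.

We may assume that all weights are finite. Indeed, replacing $w_{ij}$ by $\min\{w_{ij},W\}$ shrinks the class, and the resulting values of $\varphi$ converge to the original ones as $W\to\infty$.

### 4.1 Well-connected groups of players

Fix a nonempty $T\subseteq[N]$ and call its members *terminals*. For a set $A$ of players with at least two terminals, let
$$\alpha(A):=\min\frac{c(S\to S')}{\min\{|S\cap T|,|S'\cap T|\}},$$
where the minimum is over ordered partitions $(S,S')$ of $A$ with terminals on both sides. If $A$ has exactly one terminal, let $\alpha(A)$ be the least cost of a set of arcs meeting every cycle in $A$ through that terminal.

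**Lemma 4.1.** *There are numbers $\alpha_v\ge0$, $v\in T$, such that:*

*(a) for every $\alpha>0$, the set $\{v:\alpha_v\ge\alpha\}$ consists of the terminals of a family of disjoint sets $A$ with $\alpha(A)\ge\alpha$;*

*(b) for every nonempty $T'\subseteq T$,*
$$\varphi(T')\le\log_2(2N)\sum_{v\in T}\min\Big\{\alpha_v,\max_{u\in T'}\alpha_u\Big\}.$$

*Proof.* Start from $[N]$. Split each set with at least two terminals along a minimizing partition, and mark the arcs $S\to S'$. In each set with one terminal, mark a minimizing set of arcs and stop. Let $\alpha_v$ be the largest $\alpha(A)$ among the generated sets that contain $v$. The maximal generated sets with $\alpha(A)\ge\alpha$ prove (a).

For (b), keep only the marks made at sets that meet $T'$. A cycle through $T'$ uses an arc marked at the smallest generated set containing the cycle. So the retained arcs meet all such cycles.

Charge the cost of a split equally to the terminals on the side with fewer terminals, breaking ties arbitrarily. Charge the cost at a final set to its terminal. Each terminal is charged at most $\log_2(2N)$ times. Each retained charge to $v$ is at most $\min\{\alpha_v,\max_{u\in T'}\alpha_u\}$. Subadditivity of $c$ gives (b). □

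### 4.2 Circulations on which progress is slow

Let $U$ and $V$ be sets of terminals of $A$ of equal size. A *routing of rate $\beta$ from $U$ to $V$* is an acyclic flow network whose nodes are owned by players of $A$. Write $f_{ab}$ for the flow from node $b$ to node $a$, and $d_a:=\sum_bf_{ab}$. We require the following.

* Each $u\in U$ owns one *source*, which has no inflow and emits $\beta$.
* Every other node is a *gate*, with $d_a>0$. A *transit gate* has outflow $d_a$, and an *arrival gate* has no outflow.
* Arrival gates are owned by players of $V$, and those of each $v\in V$ receive $\beta$ in total.
* If $f_{ab}>0$, the owners $i$ of $a$ and $j$ of $b$ are different, and
$$d_af_{ab}\le w_{ij}^2. \tag{10}$$

The next lemma is proved in Appendix A.

**Lemma 4.2.** *Let $\alpha(A)\ge\alpha>0$. Suppose that $U$ and $V$ are disjoint sets of terminals of $A$ of equal size, or that $U=V=A\cap T$ is a singleton. Then there is a routing of rate $\beta=\alpha/4$ from $U$ to $V$ in which each player owns $\mathcal O(\log N)$ gates.*

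A routing defines a backward random walk. It starts at an arrival gate $a$ of $v$, chosen with probability $d_a/\beta$, and moves from $a$ to $b$ with probability $f_{ab}/d_a$. Let $Q_{vu}$ be the probability that it ends at the source of $u$. By flow conservation, this matrix is doubly stochastic.

Now take a set of terminals of even size $m$, and a bisection $(U,V)$ of it. Routings from $U$ to $V$ and from $V$ to $U$ together give an $m\times m$ doubly stochastic matrix $Q^U$ that exchanges the two sides. For any matrix $Q$, put $\operatorname{cross}_U(Q):=\sum_{u\in U,\,v\notin U}Q_{vu}$. Appendix B proves the following version of the cut-matching lemma.

**Lemma 4.3.** *There are $r\le8\ln m$ bisections whose matrices have an average $Q$ with $\operatorname{cross}_U(Q)\ge m/(4r)$ whenever $|U|=m/2$.*

Given $A$ with $\alpha(A)\ge\alpha>0$, we define its *circuit*.

If $A$ has one terminal, declare it *active*, set $m=r=1$ and $Q=(1)$, and take a routing from this terminal to itself. Otherwise, declare all terminals of $A$ active, except one if their number is odd. Let $m$ be the number of active terminals, and take the $2r$ routings given by Lemma 4.3, with separate gates.

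The arrival gates of an active terminal $u$ receive $r\beta$ in total, and its sources emit $r\beta$. Delete these sources. Each arc that left one of them is split among the arrival gates $b$ of $u$, in the proportions $d_b/(r\beta)$.

The result is a flow on the gates that satisfies (10), has no arc between gates of the same player, and obeys
$$\sum_bf_{ab}=\sum_bf_{ba}=d_a. \tag{11}$$
There is a bound $K=\mathcal O(\log^2N)$ on the number of gates that one player owns.

The following lemma is the reason that no order of calls makes fast progress on a circuit.

**Lemma 4.4.** *Let $m$, $r$ and $Q$ be as above, let $n\ge1$, and set $\sigma:=1/(2^{13}nr^2)$. A vector $\ell\in\mathbb R^m$ starts at $0$ and undergoes at most $nm$ updates. Each update replaces one coordinate $\ell_v$ by a number in $[\ell_v,(Q\ell)_v+2\sigma]$. Then at most $m/2$ coordinates end above $1/16$.*

*Proof.* If $m=1$, then $\ell\le2\sigma n\le1/16$. Let $m$ be even, and suppose that the conclusion fails. Since coordinates never decrease, $\ell\le Q\ell+2\sigma$ holds coordinatewise at all times.

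Put $\eta:=1/(512nr)$. For $\theta\in(0,1/16)$, call a coordinate *bad* if it ever takes a value within $\eta$ of $\theta$. The coordinates take at most $2nm$ values in all. For uniform $\theta$, the expected number of bad coordinates is therefore at most $2nm\cdot32\eta=m/(8r)$. Fix a $\theta$ with at most this many.

At some time, $U:=\{v:\ell_v>\theta\}$ has exactly $m/2$ elements. Sum the inequalities $\ell_v-\theta\le\sum_uQ_{vu}(\ell_u-\theta)+2\sigma$ over $v\in U$. Discard the nonpositive terms with $u\notin U$, and use the column sums of $Q$. This gives
$$\sum_{u\in U}(\ell_u-\theta)\sum_{v\notin U}Q_{vu}\le\sigma m .$$
Each bad coordinate contributes at most $1$ to $\operatorname{cross}_U(Q)$. The left side is thus at least $\eta\,[m/(4r)-m/(8r)]=2\sigma m$, a contradiction. □

### 4.3 The hard game

**Proposition 4.5.** *Suppose that disjoint sets $A$, each with $\alpha(A)\ge\alpha>0$, contain $k$ terminals altogether. Let $n$ and $J$ be positive integers. Consider a method that makes at most $J$ calls, of which at most $nk$ are to these terminals. Then, on some instance satisfying A.1–A.3,*
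$$\mathbb E\operatorname{gap}_w(z)\ge\frac{\alpha k}{Cn\log^4N}.$$

*Proof.* The proof has five steps.

*Step 1: construction.* Form the circuit of each set $A$. Let $\sigma:=1/(2^{15}nr^2)$ for that circuit, which is the value in Lemma 4.4 with $4n$ in place of $n$. Set $\sigma_a=\sigma$ for its arrival gates and $\sigma_a=0$ for its transit gates. Let $\mathcal G$ be the set of gates of all circuits.

Choose an integer $H$ such that $\sigma H$ is an integer and $\sigma H\ge|\mathcal G|$ for every circuit. A small $\tau>0$ and a large integer $R$ are chosen later, in this order.

Let $\mathcal U\subset L^2[0,1]$ be the space of functions that are constant on each of $H$ equal cells. For every gate $a$ and cell $t$, draw an independent uniform index $\pi(a,t)\in[R]$. Let $E_a:\mathcal U\to\mathbb R^{H\times R}$ be the linear isometry that sends the normalized indicator of cell $t$ to the basis vector $(t,\pi(a,t))$.

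The strategy of player $i$ has one block $z_a=\rho x_a\in\mathbb R^{H\times R}$ for each of its gates, where $\|x_a\|\le1$ and $\rho:=1/(2\sqrt K)$. This set has diameter at most $1$, and $g_i$ is its indicator. A player without gates has $Z_i=\{0\}$.

For each gate $a$, form a measure space from the following disjoint parts, and define a function on it:

* for each $b$ with $f_{ab}>0$, a copy of $[0,1]$ with $f_{ab}/d_a$ times Lebesgue measure, carrying the function $(E_b^*x_b-\tau)_+$;
* an interval of length $\sigma_a$, carrying the constant $1$.

Take the decreasing rearrangement of this function, restrict it to $[0,1]$, average it over each cell, and apply $E_a$. Call the result $G_a(x)$. With $\gamma:=\rho^2/\sqrt K$, define
$$\Psi_i(z):=\frac\gamma2\sum_{a\text{ owned by }i}d_a\|x_a-G_a(x)\|^2 .$$
The map $G_a$ does not depend on the strategy of the owner of $a$. Hence the block $a$ of $F$ is $F_a(z)=(\gamma/\rho)\,d_a(x_a-G_a(x))$.

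*Step 2: the instance belongs to the class.* Decreasing rearrangement preserves $L^2$ norms and does not decrease inner products, by the Hardy–Littlewood inequality [4]. It is therefore nonexpansive in $L^2$. So are the other operations in the definition of $G_a$. Consequently,
$$d_a\|G_a(x)-G_a(x')\|^2\le\sum_bf_{ab}\|x_b-x_b'\|^2. \tag{12}$$
Summing over $a$ and using (11) shows that $G$ is nonexpansive in the norm $(\sum_ad_a\|x_a\|^2)^{1/2}$. Thus $F$ is continuous and monotone.

If $z_i=z_i'$, then (12) and (10) give
$$\|F_i(z)-F_i(z')\|^2\le\frac{\gamma^2}{\rho^2}\sum_{a\text{ owned by }i}\sum_bd_af_{ab}\|x_b-x_b'\|^2\le\frac{\gamma^2K}{\rho^4}\sum_{j\ne i}w_{ij}^2\|z_j-z_j'\|^2 .$$
Since $\gamma^2K=\rho^4$, condition A.3 holds.

*Step 3: what a method can learn.* Give each gate a *level* $\ell_a$, initially $0$. When a player is called, update all of its gates simultaneously by
$$\ell_a\leftarrow\min\Big\{1,\ \frac1H\Big\lceil H\Big(\sigma_a+\sum_b\frac{f_{ab}}{d_a}\ell_b\Big)\Big\rceil\Big\}. \tag{13}$$
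By induction, levels never decrease. Call $\pi(a,t)$ *exposed* once $t\le H\ell_a$. Call a query or an output *regular* if each of its blocks satisfies $E_b^*x_b\le\tau$ on $(\ell_b,1]$.

Rearrangement preserves the measure of the support. So the answer to a regular query depends only on the indices exposed after the update (13).

Now run the method, for at most $J$ calls, against a modified oracle that sets $(E_b^*x_b-\tau)_+$ to zero on $(\ell_b,1]$. Its answers always depend only on exposed indices. Given those indices and the method's random bits, the unexposed indices therefore remain uniform.

A block $x_b$ has at most $H/\tau^2$ entries above $\tau/\sqrt H$. Hence some query or the output is irregular with probability at most $(J+1)|\mathcal G|H/(\tau^2R)$. Choose $R$ so that this is at most $1/2$. Outside that event, the modified run coincides with the true run. Thus the true output is regular with probability at least $1/2$.

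*Step 4: the levels stay low.* For an active terminal $v$, define
$$\ell_v:=\frac1{r\beta}\sum_{a\text{ arrival gate of }v}d_a\ell_a .$$
This number changes only when $v$ is called.

Every transit gate satisfies $\ell_a\le\sum_b(f_{ab}/d_a)\ell_b+1/H$ at all times. Apply (13) at the arrival gates of $v$, and then apply this inequality along the backward walk. The walk takes at most $|\mathcal G|$ steps. It reaches the source of $u$ with probability $Q_{vu}$, and the arrival gates that replace this source have mean level $\ell_u$. A call to $v$ therefore raises $\ell_v$ to at most
$$(Q\ell)_v+\sigma+|\mathcal G|/H\le(Q\ell)_v+2\sigma .$$

Call a circuit *light* if its $m$ active terminals receive at most $4nm$ calls. There are at least $k/2$ active terminals, and at most $k/4$ of them belong to circuits that are not light. So the light circuits contain at least $k/4$ active terminals. In each light circuit, Lemma 4.4 and $\ell_v\le1$ give
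$$\frac1m\sum_v\sqrt{\ell_v}\le\frac12+\frac12\cdot\frac14=\frac58. \tag{14}$$

*Step 5: low levels force a large gap.* Let $z$ be a regular output. Let $p\in\mathcal U$ equal $1-t/(2H)$ on cell $t=1,\dots,H$. Define $y\in Z$ by $y_a=\rho E_ap$ in light circuits and $y_a=z_a$ elsewhere.

Consider a light circuit, and first evaluate $G$ at $y/\rho$ with $\tau$ replaced by $0$. At a transit gate the value is $E_ap$. At an arrival gate it is $E_a(p+q)$, where $0\le q\le\sigma/2$ and $q=\sigma/2$ on $(\sigma,1]$. Restoring $\tau$ changes each $G_a$ by at most $\tau$ in norm.

Since $\int p=\frac34-\frac1{4H}$ and $1/H\le\sigma$, we have $\langle q,p\rangle\ge\frac\sigma2(\frac34-2\sigma)$. Regularity and $\|x_a\|\le1$ give $\langle q,E_a^*x_a\rangle\le\frac\sigma2(\sqrt{\ell_a}+\tau)$. Therefore
$$\langle F(y),z-y\rangle\ge\gamma\sum_{\text{light circuits}}\ \sum_{a\text{ arrival}}d_a\frac\sigma2\Big(\frac34-2\sigma-\sqrt{\ell_a}\Big)-3\gamma\tau\sum_{a\in\mathcal G}d_a .$$

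By concavity of the square root, (14) and $\sigma\le1/32$, each light circuit contributes at least
$$\gamma\,r\beta\,\frac\sigma2\cdot\frac m{16}=\frac{\gamma\alpha m}{2^{22}nr}.$$
Recall that $r=\mathcal O(\log N)$ and $1/\gamma=4K^{3/2}=\mathcal O(\log^3N)$. For sufficiently small $\tau$, every regular output thus has $\operatorname{gap}_w(z)\ge\alpha k/(Cn\log^4N)$.

The weak gap is always nonnegative. Step 3 and averaging over $\pi$ now give a fixed instance with the stated expected gap. □

### 4.4 Proofs of the lower bounds

Write $\alpha_{(1)}\ge\alpha_{(2)}\ge\cdots$ for the numbers in Lemma 4.1. We may assume that the bound to be proved is positive.

*Proof of Theorem 2.1(b).* Let $T$ attain $\Gamma(n)$, and put $n_T:=\max_{i\in T}n_i$. Lemma 4.1(b) gives
$$\varphi(T)\le\log_2(2N)\sum_k\alpha_{(k)}\le\log_2(2N)(1+\ln N)\max_kk\,\alpha_{(k)} .$$
Take a maximizing $k$. Lemma 4.1(a) with $\alpha=\alpha_{(k)}$ provides disjoint sets containing $k'\ge k$ terminals. These terminals receive at most $n_Tk'$ calls. By Proposition 4.5, the expected weak gap on some instance is at least $k\alpha_{(k)}/(Cn_T\log^4N)$. Combining the two bounds proves the claim. □

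*Proof of Theorem 2.2(b).* Take $T=[N]$ and $\Lambda:=\max_kk^2\alpha_{(k)}$. Apply Lemma 4.1(b) to the set $T'$ of players of rank $k,\dots,N$. This gives
$$\varphi_k\le\log_2(2N)\sum_{j\ge1}\min\Big\{\frac\Lambda{j^2},\frac\Lambda{k^2}\Big\}\le\frac{2\Lambda\log_2(2N)}k ,$$
and hence $\Gamma_*\le2\Lambda\log_2(2N)$.

Now let $k$ attain $\Lambda$. Lemma 4.1(a) with $\alpha=\alpha_{(k)}$ provides disjoint sets containing $k'\ge k$ terminals. Apply Proposition 4.5 with $n=\lceil J/k'\rceil\le2J/k'$. The resulting expected weak gap is at least $\Lambda/(CJ\log^4N)$, which proves the claim. □

## References

[1] C. Chekuri, S. Khanna, and F. B. Shepherd, *Multicommodity flow, well-linked terminals, and routing problems*, Proc. STOC, 2005.

[2] J. Diakonikolas, *A block coordinate and variance-reduced method for generalized variational inequalities of Minty type*, arXiv:2411.00979.

[3] G. Even, J. Naor, B. Schieber, and M. Sudan, *Approximating minimum feedback sets and multicuts in directed graphs*, Algorithmica, 20 (1998).

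[4] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, Cambridge University Press, 1952, Chapter X.

[5] Y. He and R. D. C. Monteiro, *Accelerating block-decomposition first-order methods for solving composite saddle-point and two-player Nash equilibrium problems*, SIAM J. Optim., 25 (2015).

[6] R. Johnson and T. Zhang, *Accelerating stochastic gradient descent using predictive variance reduction*, Proc. NIPS, 2013.

[7] I. Karmarkar, L. O'Carroll, and A. Sidford, *Solving matrix games with near-optimal matvec complexity*, arXiv:2601.02347.

[8] R. Khandekar, S. Khot, L. Orecchia, and N. Vishnoi, *On a cut-matching game for the sparsest cut problem*, technical report, UC Berkeley, 2007.

[9] R. Khandekar, S. Rao, and U. Vazirani, *Graph partitioning using single commodity flows*, J. ACM, 56 (2009).

[10] G. Kotsalis, G. Lan, and T. Li, *Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation*, SIAM J. Optim., 32 (2022).

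[11] T. Leighton and S. Rao, *Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms*, J. ACM, 46 (1999).

[12] A. Louis, *Cut-matching games on directed graphs*, preprint, 2010.

[13] R. Luo, A. Rodomanov, and S. U. Stich, *Efficient gradient methods for distributed saddle problems*, arXiv:2605.18604.

[14] Y. Malitsky and M. K. Tam, *A forward-backward splitting method for monotone inclusions without cocoercivity*, SIAM J. Optim., 30 (2020).

[15] R. D. C. Monteiro and B. F. Svaiter, *Iteration-complexity of block-decomposition algorithms and the alternating direction method of multipliers*, SIAM J. Optim., 23 (2013).

[16] Y. Nesterov, *Gradient methods for minimizing composite functions*, Math. Program., 140 (2013).

[17] N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn, and A. Gasnikov, *Complexity of multiblock convex-concave saddle-point problems with general smooth coupling*, arXiv:2610.12656.

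[18] C. Song and J. Diakonikolas, *Cyclic coordinate dual averaging with extrapolation*, SIAM J. Optim., 33 (2023).

[19] D. V. Steward, *Partitioning and tearing systems of equations*, SIAM J. Numer. Anal., 2 (1965).

[20] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Proc. NIPS, 2016.

[21] *Optimal oracle complexity of saddle-point problems with nonlinear coupling*, arXiv:2612.50851.

## A Proof of Lemma 4.2

Let $k:=|U|$ and
$$\mathcal D:=\{2^s\alpha/(2N):\ s=0,\dots,\lceil\log_2(2N^2)\rceil\}.$$
Consider a network with nodes $i^-$, $i^+$ and $(i,d)$, for $i\in A$ and $d\in\mathcal D$. Its arcs are:

* $j^+\to(i,d)$, of capacity $w_{ij}^2/d$, for $j\ne i$;
* $(i,d)\to i^-$, of capacity $d$;
* $i^-\to i^+$, of infinite capacity.

A supersource feeds each $u^+$ with $u\in U$, and each $v^-$ with $v\in V$ feeds a supersink. These arcs have capacity $\beta$. We show that every cut has capacity at least $\beta k$.

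Consider a cut of finite capacity. Let $S$ be the set of $j$ with $j^+$ on the source side, and let $S'$ be the set of $i$ with $i^-$ on the sink side. Then $S\cup S'=A$. Put $q:=|U\cap S|+|V\cap S'|-k$. The arcs at the supersource and the supersink contribute $\beta(k-q)$. So we may assume $q\ge1$, and we must find a further contribution of $\beta q$.

We claim that $c(S\to S')\ge\alpha q$. Suppose first that $U$ and $V$ are disjoint. Set $S_1':=(A\setminus S)\cup(V\cap S')$ and $S_1:=A\setminus S_1'$. Then $U\cap S\subseteq S_1\subseteq S$ and $V\cap S'\subseteq S_1'\subseteq S'$. Both parts contain at least $q$ terminals, and the claim follows from the definition of $\alpha(A)$. If instead $U=V=\{v\}$, then $q=1$ and $v\in S\cap S'$. Every cycle in $A$ through $v$ then uses an arc of $S\to S'$, and the claim follows again.

For $i\in S'$, let $\omega_i:=(\sum_{j\in S\setminus\{i\}}w_{ij}^2)^{1/2}$. The arcs at $(i,d)$ contribute at least $\min\{d,\omega_i^2/d\}$ to the cut. If some $\omega_i\ge\max\mathcal D$, the cut has capacity at least $\max\mathcal D\ge\alpha N$, and we are done. Otherwise, each $i$ with $\omega_i\ge\alpha/(2N)$ has a scale $d\in(\omega_i/2,\omega_i]$. The total contribution is then at least
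$$\tfrac12\big(c(S\to S')-\alpha/2\big)\ge\alpha q/4=\beta q .$$

By the max-flow min-cut theorem, there is a flow of value $\beta k$. We may take it acyclic. Decompose it into paths. On each path, keep only a source for its initial player and the nodes of the form $(i,d)$. Replace the last of these nodes by a separate arrival copy of $(i,d)$, shared by all paths that end there. Summing the paths gives a routing with at most $2|\mathcal D|$ gates per player. A copy $a$ of $(i,d)$ has $d_a\le d$, and $f_{ab}\le w_{ij}^2/d$ when $b$ is owned by $j$. Hence (10) holds. □

## B Proof of Lemma 4.3

Choose matrices $Q_1,Q_2,\dots$ as follows. If some bisection has $\operatorname{cross}_U(Q_1+\dots+Q_s)<m/4$, set $Q_{s+1}:=Q^U$. Otherwise stop and put $r:=s$. It suffices to show that the process stops with $r\le8\ln m$.

Consider the random walk whose $t$-th step has transition matrix $(I+Q_t)/2$. Let $p_x$ be its law after $s$ steps from the terminal $x$. The mean over $x$ of the entropy $\operatorname{Ent}(p_x)$ starts at $0$ and never exceeds $\ln m$. We show that each new matrix increases it by at least $1/8$.

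Let $U$ be the bisection that defines $Q_{s+1}$. Under a uniform start, the walk remains uniformly distributed. By double stochasticity, it changes sides at step $t$ with probability $\operatorname{cross}_U(Q_t)/m$. Hence the mass $\eta_x$ that $p_x$ places on the side opposite to $x$ has mean less than $1/4$.

Since $Q^U$ exchanges the sides, the total variation distance $\delta_x$ between $p_x$ and $Q^Up_x$ is at least $1-2\eta_x$. Its mean is therefore at least $1/2$. Pinsker's inequality, applied to each of the two laws and their midpoint, gives
$$\operatorname{Ent}\Big(\frac{p_x+Q^Up_x}2\Big)\ge\frac{\operatorname{Ent}(p_x)+\operatorname{Ent}(Q^Up_x)}2+\frac{\delta_x^2}2\ge\operatorname{Ent}(p_x)+\frac{\delta_x^2}2 .$$
The last step holds because a doubly stochastic matrix does not decrease entropy. The mean of $\delta_x^2/2$ is at least $1/8$, as required. □
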